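# The Limits of Pruning in Nonparametric Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to compete online with Lipschitz functions is to place a local learner in each cell of a hierarchical net and to track the best pruning of the resulting tree. The known regret bounds for this method are polynomially worse than those of chaining. We determine how much of this gap is real. Our main result is a lower bound. For the absolute loss with real labels in dimension $d$, every tree of polylogarithmic depth and every local learner admit a sequence on which *even the best pruning in hindsight* has regret $\widetilde\Omega(T^{(d+1)/(d+2)})$. This is the rate of a single net, so the hierarchy gains nothing in the worst case. The same bound holds for the actual predictions of the algorithm based on AdaNormalHedge. More generally, we find the exact regret exponent of pruning for a family of losses. Pruning matches chaining for the Huber loss if and only if $d\ge4$, and for $|\hat y-y|^p$ with $1<p<2$ if and only if $d\ge p/(p-1)$. Our matching upper bounds are locally adaptive. For binary classification they give the minimax first-order regret, up to logarithmic factors.

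## 1 Introduction

In each round $t=1,\dots,T$ a learner observes $x_t\in[0,1]^d$, predicts $\hat y_t\in[0,1]$, sees the label $y_t$, and incurs the loss $\ell_t(\hat y_t)$. Its regret against $f$ is
$$R_T(f)=\sum_{t=1}^T\ell_t(\hat y_t)-\Lambda(f),\qquad\text{where}\quad\Lambda(f)=\sum_{t=1}^T\ell_t(f(x_t)).$$
The comparator ranges over the class $\mathcal F_L$ of $L$-Lipschitz functions with values in $[0,1]$.

Hazan and Megiddo (2007) cover the instances with balls and run a separate learner in each. Their method has regret of order $T^{(d+1)/(d+2)}$ for convex losses, and $\widetilde O(T^{d/(d+1)})$ for the square loss. Kuzborskij and Cesa-Bianchi (2020), henceforth KCB, arrange nets of different radii in a tree and compete with all its prunings. Their algorithms adapt to local smoothness, local dimension and local losses, but their worst-case exponents are those of a single net. KCB analyze the square loss and binary classification, and propose extensions to all exp-concave losses and all convex losses.

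For $d\ge2$, chaining achieves the smaller exponent $1-1/d$. That comparison is between upper bounds, and it leaves open what pruning can achieve. We answer this for the losses $\ell_t(u)=\phi_p(u-y_t)$, where $1\le p\le2$ and
$$\phi_p(z)=\begin{cases}|z|^p&|z|\le1,\\ 1+p(|z|-1)&|z|>1.\end{cases}$$
The table gives exponents of $T$. The middle column is proved here, in both directions.

| Loss and labels | Pruning | Chaining |
|---|---|---|
| Absolute, real labels | $\frac{d+1}{d+2}$ | $\max\{\frac12,1-\frac1d\}$ |
| $\phi_p$ with outliers (Huber for $p=2$) | $\max\{\frac{d+p}{d+2p},1-\frac1d\}$ | $\max\{\frac12,1-\frac1d\}$ |
| $\lvert\hat y-y\rvert^p$, $1<p\le2$ | $\max\{\frac d{d+p},1-\frac1d\}$ | $\max\{\frac13,1-\frac1d\}$ |
| Absolute, binary labels | $\max\{\frac12,1-\frac1d\}$ | $\max\{\frac12,1-\frac1d\}$ |

**Robust losses.** The first two rows are our main result. The lower bound holds for any tree of polylogarithmic depth, geometric or not, and for any local learner, including a parameter-free one. It applies to the best pruning in hindsight, with no charge for finding it, so no analysis that passes through a pruning can avoid it. It also applies to the algorithm's own predictions. The proposed extension to convex losses therefore cannot improve on the exponent of Hazan and Megiddo.

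**Curved losses.** The losses in the third row are exp-concave. As $p\downarrow1$ their exponent tends to $d/(d+1)$, so the exponent proved by KCB is the best possible for exp-concave losses as a class. For the square loss itself, a deeper tree improves it to the minimax value.

**Binary labels.** In classification, pruning attains regret $\widetilde O\big(L^d+\sqrt{L^d\Lambda(f)}+L\Lambda(f)^{1-1/d}\big)$, and no learner does better. Our lower bound for the absolute loss uses only three label values. One extra label value thus moves pruning from the minimax rate to the rate of a single net.

**Intuition about the proofs.** One might expect the lower bound to follow from balancing approximation and estimation errors. The last row shows that this reasoning is unsound, because the two errors need not occur on the same sequence.

We force them to occur together. Every shallow tree on a grid has many *twins*: pairs of points that it can separate only by giving each a node of its own. We first show $n$ noisy labels at each twin, all with the same slight bias. A node that sees many points can detect the bias, whereas a node that sees one point cannot, and falls behind by order $\sqrt n$. We then show noiseless labels that differ slightly between the twins. Only the one-point nodes can now predict well, but they start with that deficit.

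For the upper bounds, we write the comparator, up to a small error, as the mean of a random piecewise constant function that usually has few pieces. The price of this randomization depends on the smoothness of the loss, and it vanishes for binary labels.

All proofs are in the appendices.

## 2 Definitions

We use the sup norm on $[0,1]^d$ and assume $L\ge2$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln T$ and constants depending on $d$ and $p$. We study three problems.

- **Robust:** $1<p\le2$ with labels in $[-1,2]$, or $p=1$ with labels in $[0,1]$.
- **Curved:** $1<p\le2$ with labels in $[0,1]$, so that $\ell_t(u)=|u-y_t|^p$.
- **Binary:** $p=1$ with labels in $\{0,1\}$.

In each case the loss on $[0,1]$ is convex, $2$-Lipschitz and at most $3$.

**Definition 1 (Tree rule).** A *tree rule* of depth $D$ is a deterministic procedure that sees only the instances. It grows a rooted tree with levels $0,\dots,D$ and assigns each round a path from the root to level $D$. A repeated instance receives the same path as before.

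The nodes on the path are *active*. We write $T_v$ for the set of rounds in which $v$ is active, and $n_v=|T_v|$. A *pruning* is a set $E$ of nodes that contains exactly one node of each assigned path.

**Definition 2 (Base learner).** A *base learner* is any map from finite label sequences to $[0,1]$. Each node $v$ applies it to the labels of its own past rounds to obtain a prediction $\hat y_{v,t}$.

Tree rules and base learners may depend on $T$ and $L$. We set
$$\Lambda_v=\sum_{t\in T_v}\ell_t(\hat y_{v,t}),\qquad \Lambda_E=\sum_{v\in E}\Lambda_v,\qquad \Lambda_v^\star=\min_{c\in[0,1]}\sum_{t\in T_v}\ell_t(c),$$
and write $\Lambda_v(f)$ for the loss of $f$ on $T_v$.

Definition 1 includes dyadic partitions and hierarchical nets with fixed radii. KCB also let the radii shrink with time, which removes the need to know $T$. That variant can reroute a repeated instance, and our lower bounds do not cover it.

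## 3 Related work

Minimax rates for nonparametric online learning were established by Rakhlin and Sridharan (2014, 2015). Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017) attained them with explicit chaining algorithms. Liautaud et al. (2025a) obtained locally adaptive optimal rates by placing chaining trees inside the nodes of a prunable tree, and later treated Besov classes (2025b). These papers give the last column of our table. Our lower bounds show that, for general convex or exp-concave losses, the algorithms of KCB do need such an additional ingredient. We know of no earlier lower bound for these algorithms above the minimax rate, and of no earlier minimax first-order bound for Lipschitz classification with the absolute loss.

Competing with prunings goes back to Willems et al. (1995) and Helmbold and Schapire (1997). The sleeping-experts formulation is due to Freund et al. (1997) and was developed by Luo and Schapire (2015). Mourtada et al. (2021) obtain minimax rates from prunings for i.i.d. data. Kotłowski et al. (2016) show that chaining is unnecessary in online isotonic regression.

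Our lower bound exploits a form of the catch-up phenomenon of van Erven et al. (2012), in which a richer model is held back by its early losses. It also uses Le Cam's two-point method. The upper bounds use the randomized telescoping sum of Rhee and Glynn (2015) and the standard rounding of a function at a random threshold. Proposition 5 follows the random-label argument of Hazan and Megiddo (2007).

## 4 Description of the algorithms

An algorithm consists of a tree rule, a base learner and a *master*. The master gives each node a nonnegative score computed from past rounds. It normalizes the active scores to probabilities $w_{v,t}$, putting all mass on the root if they all vanish. It then predicts $\hat y_t=\sum_vw_{v,t}\hat y_{v,t}$. We write $\bar\ell_t=\sum_vw_{v,t}\ell_t(\hat y_{v,t})$. KCB use two masters.

**Exponential weights.** A new node has score $1$. After round $t$, each active score is multiplied by $\exp\big(\eta(\mu_t-\ell_t(\hat y_{v,t}))\big)$, where
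$$\mu_t=-\frac1\eta\ln\sum_vw_{v,t}\,e^{-\eta\ell_t(\hat y_{v,t})}.$$

**AdaNormalHedge.** Let $r_v$ be the sum of $\bar\ell_s-\ell_s(\hat y_{v,s})$ over the past rounds of $v$, and let $c_v$ be the sum of the absolute values of these terms. For losses in $[0,1]$, the score is proportional to
$$\exp\frac{[r_v+1]_+^2}{3(c_v+1)}-\exp\frac{[r_v-1]_+^2}{3(c_v+1)}.$$
When losses can exceed $1$, we first divide them by $3$. Our lower bound uses just one feature of this rule.

**Definition 3 (Prudent master).** A master is *prudent* if it gives score zero to every node with $r_v\le-3$.

AdaNormalHedge is prudent, and so is any master with scores $[r_v]_+^s$ for $s>0$.

**The net tree.** For the upper bounds we take $D=\lceil2\log_2T\rceil$ and radius $2^{-k}$ at level $k$. An instance joins the earliest level-$D$ center within $2^{-D}$. If there is none, it becomes a level-$D$ center and seeks a permanent parent at level $D-1$ in the same way, and so on upwards.

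Centers at level $k$ are more than $2^{-k}$ apart, and all instances of a level-$k$ node lie within $2\cdot2^{-k}$ of its center. Hence a node has at most $4^d$ children, and at most $4^d2^{jd}$ descendants $j$ levels below it.

The *standard algorithm* uses the net tree with the following components.

| Problem | Master | Base learner |
|---|---|---|
| Robust | AdaNormalHedge | Online gradient descent |
| Curved | Exponential weights, $\eta=(p-1)/p$ | Follow the Leader |
| Binary | AdaNormalHedge | Self-confident weighted majority |

## 5 Results

Let $\Psi(\alpha)=L^d(T/L^d)^\alpha$. In Theorems 1 and 2, the parameters $d,p,L$ are fixed, $T$ is sufficiently large, and $D$ and $\Delta$ are at most a fixed power of $\ln T$.

**Robust losses.**

**Theorem 1.** *Consider the robust problem, with any tree rule of depth $D$ and any base learner.*

*(a) There are a sequence and an $f\in\mathcal F_L$ such that*
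$$\min_E\Lambda_E-\Lambda(f)=\widetilde\Omega\Big(\Psi\big(\tfrac{d+p}{d+2p}\big)\Big).$$

*(b) Fix also a prudent master. If $p>1$, assume that on every sequence*
$$\sum_t\bar\ell_t\le\min_{c\in[0,1]}\sum_t\ell_t(c)+\widetilde O(\sqrt T).\tag{1}$$
*Then there are a sequence and an $f\in\mathcal F_L$ such that $R_T(f)=\widetilde\Omega\big(\Psi(\frac{d+p}{d+2p})\big)$.*

Condition (1) asks only that the algorithm compete with constants, and the standard algorithm satisfies it. For $p=1$ the lower bound is $L^{d/(d+2)}T^{(d+1)/(d+2)}$. This matches the single-net upper bound in both $L$ and $T$.

**Curved losses.**

**Theorem 2.** *Consider the curved problem, with any tree rule of depth $D$.*

*(a) For every base learner there are a sequence and an $f\in\mathcal F_L$ with $\Lambda(f)=0$ and $\min_E\Lambda_E=\widetilde\Omega\big(\Psi(\frac d{d+p})\big)$.*

*(b) Suppose that nodes have at most $\Delta$ children, the base learner is Follow the Leader, and the master is exponential weights with $0<\eta\le1$. Then there are a sequence and an $f\in\mathcal F_L$ with $R_T(f)=\widetilde\Omega\big(\Psi(\frac d{d+p})\big)$.*

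**Matching upper bounds.** We state these in local form.

**Definition 4 (Profile).** Let $\lambda\ge1$ and $1\le d'\le d$. A node has *profile* $(\lambda,d')$ for $f$ if the following holds for every $j\ge0$. It has at most $4^d2^{jd'}$ descendants $j$ levels below it, and the values $f(x_t)$ within each of them differ by at most $\lambda2^{-j}$.

If $f$ is $L'$-Lipschitz on a level-$k$ node of the net tree, that node has profile $(\max\{1,4L'2^{-k}\},d)$. In particular, the root has profile $(4L,d)$ for every $f\in\mathcal F_L$. Put
$$\alpha(d)=\begin{cases}\max\{\frac{d+p}{d+2p},\,1-\frac1d\}&\text{(robust)},\\[2pt] \max\{\frac d{d+p},\,1-\frac1d\}&\text{(curved)}.\end{cases}$$

**Theorem 3.** *Let $f\in\mathcal F_L$ with $L\le T$, and let $E$ be a pruning whose nodes have profiles $(\lambda_v,d_v)$. In the robust and curved problems, the standard algorithm satisfies*
$$R_T(f)=\widetilde O\Big(\sum_{v\in E}\lambda_v^{d_v}\big(n_v/\lambda_v^{d_v}\big)^{\alpha(d_v)}\Big).$$

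**Binary labels.** Let $\Phi(\lambda,d,\Lambda)=\lambda^d+\sqrt{\lambda^d\Lambda}+\lambda\Lambda^{1-1/d}$.

**Theorem 4.** *For $f$ and $E$ as in Theorem 3, the standard algorithm for the binary problem satisfies*
$$R_T(f)=\widetilde O\Big(\sum_{v\in E}\Phi\big(\lambda_v,d_v,\Lambda_v(f)\big)\Big).$$

The local-loss bound of KCB has exponent $(d+1)/(d+2)$ and is tuned with prior bounds on the losses of the local learners. Theorem 4 needs no such input, and it is optimal by the next statement.

**Proposition 5.** *Let $L^d\le T$. In each of the three problems, every learner has worst-case regret $\Omega(LT^{1-1/d})$ against $\mathcal F_L$. In the binary problem, for every learner and every $0\le\Lambda\le T$, there are a sequence and an $f\in\mathcal F_L$ with $\Lambda(f)\le\Lambda$ and $R_T(f)=\Omega(\Phi(L,d,\Lambda))$.*

Theorems 1–3 and Proposition 5 show that the worst-case regret of the standard algorithm is $\widetilde\Theta(\Psi(\alpha(d)))$ in both regression problems. Together with Theorem 4, this proves the table. The exponent $\alpha(d)$ equals $1-1/d$ exactly when $d(p-1)\ge2p$ in the robust problem, and exactly when $d(p-1)\ge p$ in the curved problem.

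## 6 Future work

Theorem 1 uses two features of the architecture: all nodes run the same base learner, and a prudent master remembers old deficits. It does not cover masters that restart their experts or that learn from linearized losses. It would be interesting to know whether either change recovers the chaining rate with local learners that see only labels. We have also made no attempt to determine the logarithmic factors.

## A Proofs of the lower bounds

### A.1 Twins

Fix a small $\varepsilon>0$, and let $G$ be the grid of spacing $\varepsilon/L$ in $[0,1]^d$. It has $N=\Theta((L/\varepsilon)^d)$ points. Every sequence in this appendix starts with one pass through $G$ in a fixed order and then stays in $G$. The first pass therefore determines the tree, whatever the labels are.

A node is *shared* if it contains at least two grid points, and *private* otherwise. The *anchor* of a point is the deepest shared node on its path. Two points are *twins* if they have the same anchor, and hence the same shared nodes. A shared node is *minimal* if it has no shared child.

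**Lemma 6.** *There are at least $N/(D+3)$ disjoint pairs of twins. If nodes have at most $\Delta$ children, there are at least $N/(D\Delta+3)$ disjoint pairs whose anchors are minimal.*

*Proof.* Let $k_a$ be the number of points with anchor $a$, and let $m=\sum_a\lfloor k_a/2\rfloor$. Every minimal node has $k_a\ge2$, so there are at most $m$ minimal nodes. Every shared node lies on the path to a minimal one, so there are at most $(D+1)m$ shared nodes. Hence $N=\sum_ak_a\le2m+(D+1)m$.

For the second claim, let $m'$ be the sum of $\lfloor k_a/2\rfloor$ over minimal nodes. These nodes anchor at most $3m'$ points. There are at most $Dm'$ other shared nodes, and each anchors at most $\Delta$ points, one per private child. ∎

Given $m$ disjoint pairs, mark one point of each and set
$$f(x)=\max_{x'\text{ marked}}\big[\varepsilon-L\|x-x'\|\big]_+ .$$
Then $f\in\mathcal F_L$. It equals $\varepsilon$ at marked points and $0$ at the other grid points. We use two facts repeatedly.

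- A pruning serves a pair either with one shared node or with two private nodes.
- Every $u\in[0,1]$ satisfies
$$\tfrac12|u|^p+\tfrac12|u-\varepsilon|^p\ge(\varepsilon/2)^p.\tag{2}$$

If a sequence is shorter than $T$, we pad it with an unmarked point labelled $0$. Both $f$ and the constant $0$ have zero loss on these rounds, so padding can only increase the quantities that we bound from below.

### A.2 Proof of Theorem 1

Let $y^-<y^+$ be the endpoints of the label range, and let $\beta=1/(8\sqrt n)$ for an integer $n$ chosen below. For $b\in\{0,1\}$, let $\mathbb P_b$ draw i.i.d. labels from $\{y^-,y^+\}$, giving probability $\frac12+\beta$ to the endpoint closer to $b$. Set $\sigma_t=1$ if that endpoint is drawn, and $\sigma_t=-1$ otherwise. For all $u\in[0,1]$,
$$\ell_t(u)-\ell_t(b)=p\,\sigma_t|u-b|,\qquad \mathbb E_b\,\sigma_t=2\beta.\tag{3}$$

**Lemma 7.** *Let $B$ be the regret of the base learner against the constant $b$ on $n$ labels drawn from $\mathbb P_b$. For some $b\in\{0,1\}$,*
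$$\mathbb EB\ge\frac{\sqrt n}{16},\qquad \|B\|_2\le3\sqrt n,\qquad \mathbb P\Big(B\ge\frac{\sqrt n}{32}\Big)\ge q:=96^{-2}.$$

*Proof.* The relative entropy between $\mathbb P_0$ and $\mathbb P_1$ on $n$ labels is at most $16n\beta^2=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. The predictions $u_i$ therefore satisfy $\mathbb E_0u_i+\mathbb E_1(1-u_i)\ge1/2$. For some $b$ we get $\sum_i\mathbb E_b|u_i-b|\ge n/4$, and (3) gives the first claim.

By (3), $B$ is a drift of size at most $2\beta pn\le\sqrt n/2$ plus a martingale of $L^2$ norm at most $2\sqrt n$. This gives the second claim. The third follows from
$$\mathbb EB\le\sqrt n/32+\|B\|_2\,\mathbb P(B\ge\sqrt n/32)^{1/2}.\qquad∎$$

Reflecting labels and predictions about $1/2$ if necessary, we assume $b=0$.

**The sequence.** Take $m\ge N/(D+3)$ pairs from Lemma 6.

- *Phase 1.* Show each grid point once, and then each paired point $n-1$ more times. All labels are drawn from $\mathbb P_0$.
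- *Phase 2.* Give each pair $n$ rounds. In each of them, show one of its twins, chosen by a fair coin, with label $f(x_t)$.

This takes at most $3nN$ rounds. In both parts of the proof we will have $\varepsilon^p=\widetilde\Theta(n^{-1/2})$, and we take the largest $n$ with $3nN\le T$. Then
$$n=\widetilde\Theta\big((T/L^d)^{2p/(d+2p)}\big),\qquad m\sqrt n=\widetilde\Theta(T/\sqrt n)=\widetilde\Theta\Big(\Psi\big(\tfrac{d+p}{d+2p}\big)\Big).$$
It suffices to prove lower bounds of order $m\sqrt n$ in expectation, since some realization then attains them.

The comparator has no loss in Phase 2. By (3), its expected loss in Phase 1 exceeds that of the constant $0$ by
$$2\beta p\,\varepsilon nm\le\varepsilon m\sqrt n/2=o(m\sqrt n).\tag{4}$$
We may therefore measure Phase 1 against the constant $0$.

For a paired point $x$, let $B_x$ be the regret against $0$ of the base learner run on the Phase 1 labels at $x$. This is the Phase 1 regret of every private node of $x$. The variables $B_x$ are independent copies of $B$.

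**Part (a).** Let $H=48(D+4)\sqrt n$, and choose $\varepsilon$ so that $n(\varepsilon/2)^p=2H$. Fix a pair $\{x,x'\}$ and put $S=B_x+B_{x'}$.

For each of its at most $D+1$ shared nodes $v$, define $Z_v$ as the regret of $v$ against $0$ on the pair's Phase 1 rounds, plus its loss on the pair's Phase 2 rounds. Every pruning pays at least $\min\{S,\min_vZ_v\}$ on this pair.

The variable $Z_v$ is a sum of $3n$ terms, each at most $2$ in absolute value. The Phase 1 terms have nonnegative conditional means by (3). In Phase 2 the prediction of $v$ is fixed before the coin is tossed, so by (2) the conditional means are at least $(\varepsilon/2)^p$. Hence $Z_v\ge2H+M_v$, where $M_v$ is a sum of martingale differences with $\mathbb EM_v^2\le12n$.

Using $[a-H]_+\le a^2/(4H)$, we obtain
$$\min\{S,\min_vZ_v\}\ge S-[S-H]_+-\sum_v[H-Z_v]_+\ge S-\frac{S^2+\sum_vM_v^2}{4H}.$$
By Lemma 7, the expectation of the right-hand side is at least
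$$\frac{\sqrt n}8-\frac{36n+12(D+1)n}{4H}=\frac{\sqrt n}{16}.$$
The unpaired points are shown once each in Phase 1, so they contribute at least $-2N=-o(m\sqrt n)$. Summing over pairs and using (4) proves (a).

**Part (b).** Let $\xi=(q^2/640)^2$, and choose $\varepsilon^p=\xi/(4\sqrt n)$. For a paired point $x$, define
$$A_x=\sum_{\text{Phase 1},\,x_t=x}\big(\bar\ell_t-\ell_t(0)\big),\qquad F_x=\sum_{\text{Phase 2},\,x_t=x}\bar\ell_t,\qquad a_x=\mathbb EA_x,$$
and let $Q=\sum_x(a_x+\mathbb EF_x)$.

The Phase 1 losses are affine on $[0,1]$, so $\bar\ell_t=\ell_t(\hat y_t)$ there. By (3), $A_x=p\sum\sigma_t\hat y_t$ and $a_x=2\beta p\sum\mathbb E\hat y_t\ge0$. Unpaired points likewise contribute nonnegative expected regret. Thus
$$\mathbb ER_T(f)\ge\sum_xa_x+\mathbb E\sum_{\text{Phase 2}}\ell_t(\hat y_t)-o(m\sqrt n).\tag{5}$$

*Case 1: $Q\le\xi m\sqrt n$.* The martingale part of $A_x$ has second moment at most $p^2\sum\mathbb E\hat y_t^2\le8\sqrt n\,a_x$. Hence $\mathbb E|A_x|\le a_x+(8\sqrt n\,a_x)^{1/2}$. By Cauchy–Schwarz over the $2m$ paired points,
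$$\sum_x\mathbb E\big(|A_x|+F_x\big)\le Q+4\big(m\sqrt n\,Q\big)^{1/2}\le5\sqrt\xi\,m\sqrt n.$$
By Markov's inequality, the expected number of points with $|A_x|+F_x>\sqrt n/64$ is at most $320\sqrt\xi\,m=q^2m/2$.

Call a pair *blocked* if both its points satisfy $B_x\ge\sqrt n/32$ and $|A_x|+F_x\le\sqrt n/64$. By independence, the first condition holds at both points with probability at least $q^2$. The expected number of blocked pairs is therefore at least $q^2m/2$.

Throughout Phase 2, every private node $v$ of a point $x$ in a blocked pair has
$$r_v\le A_x-B_x+F_x\le-\sqrt n/64\le-3,$$
and so has score zero.

For a Phase 2 round $t$, let $I_t$ be the event that all private nodes of the current pair have score zero. This event is determined before the coin is tossed, and it contains the event that the pair is blocked. On $I_t$ the master makes the same prediction for both twins. By (2), $\mathbb E\ell_t(\hat y_t)\ge(\varepsilon/2)^p\,\mathbb P(I_t)$. The expected Phase 2 loss is thus at least
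$$\frac{q^2m}2\,n\Big(\frac\varepsilon2\Big)^p\ge\frac{\xi q^2}{32}\,m\sqrt n,$$
and (5) gives the claim.

*Case 2: $Q>\xi m\sqrt n$.* Suppose first that $p=1$. Predictions are nonnegative and $y_t\le\varepsilon$ in Phase 2, so there
$$\bar\ell_t\le\hat y_t+y_t\le\ell_t(\hat y_t)+2\varepsilon.$$
The first two terms of (5) then sum to at least $Q-2\varepsilon nm>\xi m\sqrt n/2$, as required.

Now suppose that $p>1$. The constant $0$ loses at most $nm\varepsilon^p$ in Phase 2, so (1) gives $Q\le\widetilde O(\sqrt T)+\xi m\sqrt n/4$. Since $m\sqrt n$ exceeds $\sqrt T$ by a polynomial factor, this case cannot occur for large $T$. ∎

### A.3 Proof of Theorem 2

All labels are $y_t=f(x_t)$, so $\Lambda(f)=0$. The algorithms are deterministic, so the choices below can be simulated in advance. In both parts $n=\widetilde\Theta(\varepsilon^{-p})$, and the sequence has at most $(D+2)nN$ rounds. Choose $\varepsilon$ as small as this allows, up to a constant factor. Then $N=\widetilde\Theta\big(\Psi(\frac d{d+p})\big)$, and it suffices to force loss $\widetilde\Omega(N)$.

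**Part (a).** By reflection, assume that the first prediction of the base learner is at least $1/2$. Since $\varepsilon\le1/4$, each private node loses at least $1/16$ in the first pass.

Take $m\ge N/(D+3)$ pairs, and let $n=\lceil(2/\varepsilon)^p\rceil$. For each pair and each of its shared nodes $v$, play $n$ rounds. In each round show the twin whose label is farther from the prediction of $v$. Then $v$ loses at least $1$ on this pair. Every pruning therefore loses at least $m/16$.

**Part (b).** Take $m\ge N/(D\Delta+3)$ pairs with minimal anchors, and give each $n=\lfloor\varepsilon^{-p}/\Delta\rfloor$ rounds after the first pass. Let $u_t$ be the score-weighted average prediction of the pair's shared nodes. Show the twin whose label is farther from $u_t$, so that $|u_t-y_t|\ge\varepsilon/2$.

After its first round, every node predicts in $[0,\varepsilon]$, and every private node predicts its label exactly. Hence $|\hat y_t-y_t|=\theta_t|u_t-y_t|$, where $\theta_t$ is the total weight of the active shared nodes. If the anchor is at level $D$, then $\theta_t=1$.

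Otherwise the anchor contains at most $\Delta$ points, and its total loss is at most $1+\Delta(n+1)\varepsilon^p\le3$. Since $\mu_t\ge0$, its score stays above $e^{-3}$. We also have $\mu_t\le1$ in the first pass and $\mu_t\le\varepsilon^p$ afterwards. Each private score is therefore at most $e^{1+n\varepsilon^p}\le e^2$, and $\theta_t\ge1/(1+e^5D)$.

The algorithm thus loses at least $mn(\varepsilon/2)^p(1+e^5D)^{-p}=\widetilde\Omega(N)$. ∎

## B Proofs of the upper bounds

### B.1 Learning with expert advice over trees

**Lemma 8.** *For every node $v$, the standard algorithm satisfies $\sum_{t\in T_v}\ell_t(\hat y_t)\le\Lambda_v^\star+\pi_v$, where*
$$\pi_v=\widetilde O(\sqrt{n_v})\ \text{(robust)},\qquad \pi_v=\widetilde O(1)\ \text{(curved)},\qquad \pi_v=\widetilde O\big(1+\sqrt{\Lambda_v^\star}\big)\ \text{(binary)}.$$

*Proof.* There are at most $M=(D+1)T$ nodes. The base learners satisfy the following known bounds on $\Lambda_v-\Lambda_v^\star$.

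- Gradient descent gives $O(\sqrt{n_v})$ for convex Lipschitz losses (Zinkevich, 2003).
- Follow the Leader gives $O(\ln T)$ for strongly convex Lipschitz losses (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The curved losses are $p(p-1)$-strongly convex.
- Self-confident weighted majority gives $O(1+\sqrt{\Lambda_v^\star})$ (Auer et al., 2002).

AdaNormalHedge guarantees $r_v\le\sqrt{Ac_v}$ with $A=O(\ln(MT))$ (Luo and Schapire, 2015, Theorems 1 and 3). Since $c_v\le r_v+2\Lambda_v$, this gives $r_v\le A+\sqrt{2A\Lambda_v}$. Convexity gives $\ell_t(\hat y_t)\le\bar\ell_t$, which settles the robust and binary cases. At the root, the same argument proves (1).

The curved losses are $\frac{p-1}p$-exp-concave, so $\ell_t(\hat y_t)\le\mu_t$. Exponential weights preserves the sum of the active scores, so no score exceeds $M$. Taking the logarithm of the final score of $v$ gives $\sum_{t\in T_v}\mu_t-\Lambda_v\le\eta^{-1}\ln M$. ∎

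For the next two proofs, replace $f$ on each level-$D$ node by one of its values there. This changes each value by at most $4/T$, changes the total loss by $O(1)$, and preserves profiles. Then attach an infinite chain of copies below each level-$D$ node. Lemma 8 and the profile conditions now hold at all depths.

It suffices to bound the regret on the rounds of a single node of $E$. Write $(\lambda,d)$ for its profile and $n$ for its number of rounds. Count levels from this node, and put $\rho_j=\lambda2^{-j}$.

### B.2 Proof of Theorem 3

Assume $n\ge\lambda^d$, since otherwise the trivial bound $2n$ suffices. Let $\gamma=1/2$ in the robust problem and $\gamma=0$ in the curved problem, and put $s_j=(2^{jd}/n)^{1-\gamma}$. By Lemma 8 and concavity of $z\mapsto z^\gamma$, every $[0,1]$-valued $g$ that is constant on the level-$j$ nodes satisfies
$$\sum_t\ell_t(\hat y_t)\le\sum_t\ell_t(g(x_t))+\widetilde O(ns_j).\tag{6}$$

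Let $K$ be the largest integer with $2^{Kd}\le n$, so that $\rho_K\le2\lambda n^{-1/d}$. Put $q_j=4\rho_js_j^{-1/p}$, and let $J$ be the least integer with $q_J\le1$. If $J>K$, then $\rho_K=\Omega(1)$ and the regret is trivially $O(n\rho_K)$. Assume therefore that $J\le K$.

**A random comparator.** Consider a level-$J$ node. If the minimum of $f$ on it is at most $1/2$, then for $j\ge J$ let $f_j$ equal, on each of its level-$j$ descendants, the minimum of $f$ on that descendant. Otherwise use maxima throughout the node. In both cases $|f_j-f_{j-1}|\le2\rho_j$.

Since $q_{j+1}\le q_j/2$, we have $\sum_{j>J}q_j\le1$. Define
$$g=\begin{cases}f_J+(f_j-f_{j-1})/q_j&\text{with probability }q_j,\quad J<j\le K,\\ f_J&\text{with the remaining probability.}\end{cases}$$
Then $\mathbb Eg=f_K$. The increment has size at most $s_j^{1/p}/2\le1/2$. It is nonnegative where minima are used, and there $f_J\le1/2$. It is nonpositive elsewhere, and there $f_J>1/2$. Hence $g$ takes values in $[0,1]$.

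**The cost of randomization.** For $p>1$, the derivative of $\phi_p$ is $(p-1)$-Hölder with constant $p2^{2-p}$. It follows that
$$\ell_t(u+h)\le\ell_t(u)+\ell_t'(u)h+2|h|^p,$$
and for $p=1$ this holds with any subgradient. Apply it at $u=f_J$, take expectations, and use convexity. At each instance we get
$$\mathbb E\ell_t(g)\le\ell_t(f_K)+2\sum_{j=J+1}^Kq_j^{1-p}(2\rho_j)^p,\qquad \ell_t(f_K)\le\ell_t(f)+2\rho_K.$$
Both $q_js_j$ and $q_j^{1-p}\rho_j^p$ are of order $b_j=\rho_js_j^{1-1/p}$. Averaging (6) over $g$ therefore bounds the regret by
$$\widetilde O\Big(n\Big(s_J+\sum_{j=J}^Kb_j+\rho_K\Big)\Big).$$
The sequence $b_j$ is geometric, with $b_J\le s_J$ and $b_K\le\rho_K$. Since $K=O(\ln T)$, the regret is $\widetilde O(ns_J+n\rho_K)$.

**The rate.** Put $z=n/\lambda^d$. We have $J\ge1$ and $q_{J-1}>1$, which gives $2^{J(p+d(1-\gamma))}=O(\lambda^pn^{1-\gamma})$. Consequently
$$ns_J=O\Big(\lambda^dz^{\,1-\frac{p(1-\gamma)}{p+d(1-\gamma)}}\Big),\qquad n\rho_K=O\big(\lambda^dz^{1-1/d}\big).$$
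The first exponent is $\frac{d+p}{d+2p}$ for $\gamma=1/2$, and $\frac d{d+p}$ for $\gamma=0$. ∎

### B.3 Proof of Theorem 4

Let $\Lambda$ be the loss of $f$ on the node under consideration. Let $J$ be the least integer with $\rho_J\le1/2$, so that $\rho_J>1/4$. Let $K$ be the largest integer with $2^{Kd}\le\max\{\Lambda,2^{Jd}\}$.

On a node $v$ at level $J$ or deeper, either $f\le3/4$ throughout or $f\ge1/4$ throughout. One of the two labels therefore costs $f$ at least $1/4$ each time it occurs, and so $\Lambda_v^\star\le4\Lambda_v(f)$.

Draw $\theta$ uniformly from $[0,1]$, and let $g=\mathbf 1\{f>\theta\}$. The expected loss of $g$ is $\Lambda$. Form a pruning by starting at level $J$ and splitting each node on which $g$ is not constant, stopping at level $K$.

A level-$j$ node belongs to this pruning with probability at most $4\rho_j$. If $g$ is constant on a node of the pruning, then $\Lambda_v^\star$ is at most the loss of $g$ there. Any other node of the pruning is at level $K$, and $g$ is nonconstant on a given level-$K$ node with probability at most $\rho_K$. Summing Lemma 8 over the pruning, taking expectations and applying Cauchy–Schwarz bounds the regret by
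$$4\rho_K\Lambda+\widetilde O\Big(\sum_{j=J}^K\rho_j\big(2^{jd}+\sqrt{2^{jd}\Lambda}\big)\Big).$$

If $\Lambda\le2^{Jd}$, this is $\widetilde O(\lambda^d)$. Otherwise $2^{jd}\le\Lambda$ for all $j\le K$, so the square roots dominate. The terms $\rho_j\sqrt{2^{jd}\Lambda}$ form a geometric sequence. The first is $O(\sqrt{\lambda^d\Lambda})$, and the last is at most $\rho_K\Lambda=O(\lambda\Lambda^{1-1/d})$. ∎

## C Additional proofs

**Proof of Proposition 5.** Take $m$ points of $[1/2,1]^d$ at pairwise distance at least $m^{-1/d}/2$, and let $\varepsilon=\min\{1,Lm^{-1/d}/2\}$. Show each point $n$ times with independent fair labels in $\{0,1\}$. Fill the remaining rounds with the origin, labelled $0$.

Set $f=0$ at the origin. At each of the $m$ points set $f=(1\pm\varepsilon)/2$, leaning towards the majority label. Since $L\ge2$, these values extend to a function in $\mathcal F_L$.

For the first claim take $(m,n)=(T,1)$. Every prediction has expected loss at least $2^{-p}$, while $f$ loses $2^{-p}(1-\varepsilon)^p$ per round. The expected regret is at least $T\varepsilon/4=\Omega(LT^{1-1/d})$.

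In the binary problem, Khintchine's inequality gives expected regret $\Omega(m\varepsilon\sqrt n)$, and $\Lambda(f)\le mn$ on every realization.

- If $\Lambda\ge L^d$, the choice $(m,n)=(\lfloor\Lambda\rfloor,1)$ gives $\Omega(L\Lambda^{1-1/d})$. The choice $m=\lfloor L^d\rfloor$, $n=\lfloor\Lambda/m\rfloor$ gives $\Omega(\sqrt{L^d\Lambda})$, which also dominates $L^d$.
- If $\Lambda<L^d$, take $m=\lfloor(L/2)^d\rfloor$ and $n=1$. Then $\varepsilon=1$ and $\Lambda(f)=0$, and the regret is $\Omega(L^d)=\Omega(\Phi(L,d,\Lambda))$. ∎
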